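# Maximal Eigenvalue Gaps for the Transmission Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper deals with the optimal design problem

$$G(d)=\sup_{E\subset\Omega}\big(\lambda_2(d,E)-\lambda_1(d,E)\big).\tag{1}$$

Here $\lambda_i(d,E)$ are the Dirichlet eigenvalues of the transmission problem with coefficient $d\in(0,1)$ in a measurable inclusion $E$ and coefficient $1$ in $\Omega\setminus E$. Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$-boundary or a rectangular box.

Kiniger and Ring [14] maximize the same difference in a square, among star-shaped inclusions and with an $H^2$-penalty on the interface. We ask how wide the gap can become without these restrictions. If $\Lambda_1<\Lambda_2\le\dots$ are the eigenvalues of the Dirichlet Laplacian on $\Omega$, then $G(d)\le\Lambda_2$. To come close to this bound, an inclusion must remove almost all of the first eigenvalue and almost nothing of the second. Is this possible as $d\to0$?

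Single eigenvalues of two-phase conductors have been optimized by homogenization, cf. [9, 10]. Extremal gaps have been studied for Schrödinger operators, where the potential is the design variable, cf. [4, 13]. We are not aware of earlier results on the high-contrast limit of (1).

The answer depends on the gradient lines of the second eigenfunction. Weinberger [18] showed that a membrane can be cut along gradient lines of its first eigenfunction without lowering the first eigenvalue; see [3] for an extension to higher dimensions. For higher eigenfunctions such cuts lead to the Neumann domains of [7, 15, 19]. An eigenfunction restricts to a Neumann eigenfunction on each of its Neumann domains [5]. The domain has *spectral position one* if this restriction belongs to the first positive Neumann eigenvalue. This holds in some cases [6] and fails in others [7].

Let $v$ be an eigenfunction to $\Lambda_2$, and let $\omega$ be the union of the gradient lines of $v$ which cross its nodal set. Let $\nu(\omega)$ be the Poincaré constant of $\omega$ defined in (3). For sufficiently regular connected $\omega$, it is the first positive Neumann eigenvalue. We obtain three results.

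First, $G(d)$ has a limit $G_0$ as $d\to0$, and

$$G_0=\Lambda_2\quad\text{if and only if}\quad\nu(\omega)=\Lambda_2$$

(Theorem 3.4). No assumption on the critical points of $v$ or on the regularity of $\omega$ is needed. In the case of equality, $\Lambda_2$ is simple. Moreover, along every sequence of designs whose gaps tend to $\Lambda_2$, the first eigenfunctions converge to a multiple of the characteristic function of $\omega$. The inclusions thus cut out the Neumann domain.

Second, for every $\Omega$ there is $c>0$ with $G(d)\le\Lambda_2-c\sqrt d$ for small $d$ (Theorem 3.5).

Third, a planar rectangle satisfies $G_0=\Lambda_2$ if and only if it is at least twice as long as it is wide, and then $\Lambda_2-G(d)$ is exactly of order $\sqrt d$ (Theorem 4.3). For aspect ratios larger than two, the equality $G_0=\Lambda_2$ survives a slight symmetric rounding of the corners (Theorem 4.4).

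We prove that the order $\sqrt d$ is attained only for rectangles, and we do not determine $G_0$ when it is smaller than $\Lambda_2$.

Section 2 contains the relaxation of (1) and the properties of the gradient flow. Section 3 contains the general results, and shows that star-shaped inclusions in a convex domain stay away from the bound $\Lambda_2$. In Section 4 we treat planar examples, including the square of [14].

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$, $|E|$ for the measure of $E$, $\chi_E$ for its characteristic function, and $f_+=\max\{f,0\}$.

## 2 The problem

### 2.1 Problem formulation

For $d>0$ and measurable $E\subset\Omega$ let $\mu_E=1+(d-1)\chi_E$. The numbers $\lambda_i(d,E)$ are the eigenvalues, counted with multiplicity, of

$$(\mu_E\nabla u,\nabla f)=\lambda\,(u,f)\qquad\forall f\in H_0^1(\Omega),\tag{2}$$

where $u\in H^1_0(\Omega)$. For $d<1$ the min-max principle gives $d\Lambda_i\le\lambda_i(d,E)\le\Lambda_i$. We abbreviate $\Lambda=\Lambda_2$.

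**Remark 2.1.** Since $\lambda_i(d,E)=d\,\lambda_i(1/d,\Omega\setminus E)$, our results also describe the limit $d\to\infty$. From now on $d<1$.

### 2.2 Relaxation of the problem

Let $\mathcal A$ be the set of measurable symmetric matrix fields $A$ on $\Omega$ with $\varepsilon I\le A\le I$ for some $\varepsilon>0$. Let $\lambda_i(A)$ be the eigenvalues of (2) with $A$ in place of $\mu_E$. The following theorem combines the description of two-phase composites by Murat–Tartar and Lurie–Cherkaev with the convergence of eigenvalues under homogenization, cf. [2], Theorems 1.3.16, 2.1.2 and 2.2.13.

**Theorem 2.2.** *Let $\theta\in(0,1)$, $m_-=(\theta/d+1-\theta)^{-1}$ and $m_+=\theta d+1-\theta$. Suppose that almost everywhere the eigenvalues $a_1,\dots,a_n$ of $A\in\mathcal A$ lie in $[m_-,m_+]$ and satisfy*

$$\sum_i\frac1{a_i-d}\le\frac1{m_--d}+\frac{n-1}{m_+-d},\qquad\sum_i\frac1{1-a_i}\le\frac1{1-m_-}+\frac{n-1}{1-m_+}.$$

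*Then there are sets $E_k\subset\Omega$ with $\lambda_i(d,E_k)\to\lambda_i(A)$ for all $i$.*

**Lemma 2.3.** *The limit $G_0=\lim_{d\to0}G(d)$ exists and equals $\sup_{A\in\mathcal A}(\lambda_2(A)-\lambda_1(A))$.*

*Proof.* The supremum bounds $G(d)$ because $\mu_EI\in\mathcal A$. Conversely, let $\varepsilon I\le A\le(1-\varepsilon)I$ and $\theta=\varepsilon/4$. As $d\to0$ we have $m_-\to0$ and $m_+\to1-\theta$, and in addition $(n-1)/(1-m_+)\ge n/\varepsilon$. Hence Theorem 2.2 applies for small $d$ and gives $G(d)\ge\lambda_2(A)-\lambda_1(A)$. For general $A\in\mathcal A$, apply this to $tA$ and let $t\uparrow1$. $\square$

### 2.3 The gradient flow of the second eigenfunction

Let $v$ be a Dirichlet eigenfunction to $\Lambda$ with $\|v\|=1$. We extend it to a function in $C_c^\infty(\mathbb R^n)$ and denote the flow of $\nabla v$ by $\Phi_t$. By analyticity, $v$ and $\nabla v$ are nonzero almost everywhere in $\Omega$. Let

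$$S=\{x\in\overline\Omega\mid v(x)=0,\ \nabla v(x)=0\},\qquad N=\{x\in\Omega\mid v(x)=0\}\setminus S.$$

If $\Omega$ is a box, its nonsmooth boundary points belong to $S$.

**Definition 2.4.** We set

$$\omega=\omega(v)=\bigcup_{t\in\mathbb R}\Phi_t(N),\qquad\omega'=\omega'(v)=\Omega\cap\bigcup_{t\in\mathbb R}\Phi_t(\partial\Omega\setminus S),$$

and

$$\nu(\omega)=\inf\Big\{\int_\omega|\nabla f|^2\ \Big|\ f\in H^1(\mathbb R^n),\ \int_\omega f=0,\ \int_\omega f^2=1\Big\}.\tag{3}$$

**Lemma 2.5.** *The set $S$ is contained in countably many submanifolds of dimension $n-2$. For each $\varepsilon>0$ there is a Lipschitz function $\zeta\colon\mathbb R^n\to[0,1]$ which vanishes near $S$ and satisfies $\|1-\zeta\|_{H^1(\mathbb R^n)}\le\varepsilon$.*

*Proof.* We use the argument of [8]. At each $x\in S$ the function $v$ vanishes to a finite order $k\ge2$. At interior points and for boxes this follows from analyticity. At a smooth boundary it follows from [1], applied to $e^{\sqrt\Lambda t}v(x)$: a nonzero harmonic function which vanishes on a $C^{1,\alpha}$-portion of the boundary cannot vanish to infinite order there.

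The leading Taylor polynomial of $v$ at $x$ is harmonic. Hence some derivative $\partial^\sigma v$ with $|\sigma|=k-2$ has a nonzero trace-free Hessian at $x$, which must have rank at least two. All points of $S$ of order $k$ satisfy $\nabla\partial^\sigma v=0$, so near $x$ they lie in a submanifold of dimension $n-2$. Such manifolds have zero capacity. Therefore the compact set $S$ has zero capacity, which is the second assertion. $\square$

**Lemma 2.6.** *The sets $\omega$ and $\omega'$ are disjoint, open and nonempty subsets of $\Omega$, and $|\Omega\setminus(\omega\cup\omega')|=0$. Furthermore, $\overline\omega\cap\partial\Omega\subset S$, and $\overline\omega$ contains all zeros of $v$ in $\Omega$.*

*Proof.* Along a nonconstant orbit $v$ increases strictly, so the orbit meets $\{v=0\}$ at most once. Thus the orbits through $N$ never meet $\partial\Omega$. The orbits through $\partial\Omega\setminus S$ meet $\Omega$ in a half-orbit on which $v$ has constant sign. In particular, the two sets are disjoint and do not depend on the extension of $v$.

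The flow is transversal to $N$ and to $\partial\Omega\setminus S$. This gives the openness and the inclusion $\overline\omega\cap\partial\Omega\subset S$. By Lemma 2.5 we have $\omega'\ne\emptyset$.

Arbitrarily close to any zero of $v$ in $\Omega$ there is a small ball on which $v\neq0$ and whose boundary contains a zero. By Hopf's lemma that zero lies in $N$. This proves the last assertion, and $\omega\ne\emptyset$ because $v$ changes sign.

Finally, let $Z=\{x\in\Omega\mid v(x)>0\}\setminus(\omega\cup\omega')$. The orbit of a point of $Z$ stays in $Z$, so $\Phi_1(Z)=Z$. On $Z$ we have

$$\det\mathrm D\Phi_1=\exp\Big(-\Lambda\int_0^1v\circ\Phi_t\,\mathrm dt\Big)<1.$$

Hence $|Z|=0$. The part where $v<0$ is treated in the same way. $\square$

We call $m\in L^\infty(\Omega)$ *invariant* if, for each $t$, $m\circ\Phi_t=m$ almost everywhere in $\Omega\cap\Phi_{-t}(\Omega)$.

**Lemma 2.7.** *The identity*

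$$\int_\Omega m\,(\nabla v\cdot\nabla h-\Lambda vh)=0\tag{4}$$

*holds for all $h\in H^1_0(\Omega)$ if and only if $m$ is invariant. It holds for all $h\in H^1(\mathbb R^n)$ if and only if $m$ is invariant and vanishes almost everywhere on $\omega'$.*

*Proof.* By density it suffices to consider smooth $h$ with compact support. Extend $m$ by zero. The left-hand side of (4) is $\int m\operatorname{div}(h\nabla v)$. For $h_t=(h\circ\Phi_{-t})\det\mathrm D\Phi_{-t}$ we have

$$\frac{\mathrm d}{\mathrm dt}\int(m\circ\Phi_t)\,h=-\int m\operatorname{div}(h_t\nabla v).$$

Thus (4) says that $m$ is constant along the flow, within $\Omega$ in the first case and within $\mathbb R^n$ in the second. Every orbit meets $\Omega$ in a connected set, and the orbits which leave $\Omega$ are those through $\omega'$. $\square$

The next lemma is a variant of the classical estimate of an eigenvalue by means of a positive solution.

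**Lemma 2.8.** *For $\kappa\ge0$ and $f\in H_0^1(\Omega)$ we have*

$$\int_{\omega'}\frac{(\nabla v\cdot\nabla f)^2}{|\nabla v|^2+\kappa^2v^2}\ge(\Lambda-\kappa^2)\int_{\omega'}f^2.$$

*In particular, $\int_{\omega'}|\nabla f|^2\ge\Lambda\int_{\omega'}f^2$.*

*Proof.* We may assume $f\in C_c^\infty(\Omega)$. The function $m=\chi_{\omega'}\operatorname{sign}v$ is invariant. For $s>0$, (4) with $h=f^2/(|v|+s)$ and Young's inequality give

$$\begin{aligned}\Lambda\int_{\omega'}\frac{|v|f^2}{|v|+s}&=\int_{\omega'}\Big(\frac{2f\,\nabla|v|\cdot\nabla f}{|v|+s}-\frac{f^2|\nabla v|^2}{(|v|+s)^2}\Big)\\&\le\int_{\omega'}\Big(\frac{(\nabla v\cdot\nabla f)^2}{|\nabla v|^2+\kappa^2v^2}+\kappa^2f^2\Big).\end{aligned}$$

Now let $s\to0$. $\square$

**Lemma 2.9.** *We have $\nu(\omega)\le\Lambda$. If $f\in H^1(\mathbb R^n)\setminus\{0\}$ vanishes almost everywhere outside $\omega$, then $\int|\nabla f|^2>\nu(\omega)\int f^2$.*

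*Proof.* Take $m=\chi_\omega$ in (4). The choices $h|_\Omega=1$ and $h=v$ give $\int_\omega v=0$ and $\int_\omega|\nabla v|^2=\Lambda\int_\omega v^2$, which proves the first claim.

Let $B$ be a ball with $|B|=|\omega|$. Weinberger's inequality [17] states that $\nu(\omega)\le\nu(B)$. Its trial functions are Lipschitz on $\mathbb R^n$, so it applies to (3). The Faber–Krahn inequality [12] gives $\int|\nabla f|^2\ge\Lambda_1(B)\int f^2$, and $\nu(B)<\Lambda_1(B)$. $\square$

## 3 The limit of the maximal gap

### 3.1 Convergence of maximizing sequences

In this subsection we consider $d_j\in(0,1)$ and $E_j\subset\Omega$ whose eigenvalues $\lambda_i^j=\lambda_i(d_j,E_j)$ satisfy

$$\lambda_2^j-\lambda_1^j\to\Lambda.\tag{5}$$

Then $\lambda_1^j\to0$, $\lambda_2^j\to\Lambda$ and $d_j\to0$. Let $a_j$ be the bilinear form on the left of (2), and let $u_j>0$ be the normalized first eigenfunction. By the spectral theorem the form

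$$Q_j(f,h)=a_j(f,h)-\lambda_2^j\big((f,h)-(f,u_j)(h,u_j)\big)$$

is nonnegative on $H_0^1(\Omega)$. We write $Q_j(f)=Q_j(f,f)$ and $a_j(f)=a_j(f,f)$.

Let $\varphi>0$ be the normalized eigenfunction to $\Lambda_1$, and put

$$t_j=\frac{(v,u_j)}{(\varphi,u_j)},\qquad\psi_j=v-t_j\varphi.$$

**Lemma 3.1.** *We have*

$$(1-d_j)\int_{E_j}|\nabla\psi_j|^2+(\lambda_2^j-\Lambda_1)\,t_j^2\le\Lambda-\lambda_2^j.\tag{6}$$

*Moreover, $t_j$, $(v,u_j)$, $Q_j(v)$ and $|E_j|$ tend to zero, and $\liminf(\varphi,u_j)>0$.*

*Proof.* As $(\psi_j,u_j)=0$, inequality (6) is a rearrangement of $Q_j(\psi_j)\ge0$. It gives $t_j\to0$, hence $(v,u_j)\to0$ and

$$Q_j(v)\le\Lambda-\lambda_2^j\big(1-(v,u_j)^2\big)\to0.$$

It also gives $\int_{E_j}|\nabla v|^2\to0$, hence $|E_j|\to0$. Finally, $Q_j(\varphi)\ge0$ yields $(\varphi,u_j)^2\ge1-\Lambda_1/\lambda_2^j$. $\square$

**Lemma 3.2.** *If (5) holds, then $u_j\to|\omega|^{-1/2}\chi_\omega$ in $L^2(\Omega)$ and $\nu(\omega)=\Lambda$.*

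*Proof.* Since the asserted limit is unique, we may pass to subsequences freely.

*Step 1: Truncation.* Let $w_j=\min\{u_j,1\}$ and $c_j=(w_j,u_j)\le1$. From $Q_j(w_j)\ge0$ we get

$$\lambda_2^j\|w_j-c_ju_j\|^2\le a_j(w_j)\le\lambda_1^j\to0.\tag{7}$$

We have $c_j\ge\|w_j\|^2$. If $c_j\to0$, then $u_j\to0$ in measure and hence weakly in $L^2(\Omega)$, contrary to Lemma 3.1. So we may assume $c_j\to c>0$.

*Step 2: Passing to the limit in $Q_j$.* Call a sequence $(g_j)\subset H^1(\Omega)$ *slow* if it is bounded in $L^\infty(\Omega)$ and $a_j(g_j)\to0$. The sequence $(w_j)$ is slow. So are bounded sequences of constants, and sums and products of slow sequences.

Let $(g_j)$ and $(k_j)$ be slow with $g_jk_j\rightharpoonup m$ weakly-$*$. Let $f$ and $h$ be Lipschitz functions with $fg_j,hk_j\in H_0^1(\Omega)$. Then

$$Q_j(fg_j,hk_j)=\int_\Omega m\,(\nabla f\cdot\nabla h-\Lambda fh)+\Lambda\,(fg_j,u_j)(hk_j,u_j)+o(1).\tag{8}$$

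Indeed, the terms containing $\nabla g_j$ or $\nabla k_j$ tend to zero by the Cauchy–Schwarz inequality, and $|E_j|\to0$.

Take $f=v$ and $g_j=1$. Since $Q_j(v)\to0$ and $Q_j(hk_j)$ is bounded, the Cauchy–Schwarz inequality for $Q_j$ gives $Q_j(v,hk_j)\to0$. Thus every weak-$*$ limit of a slow sequence satisfies (4) for $h\in C_c^\infty(\Omega)$ and is invariant.

For $k_j=w_j\in H_0^1(\Omega)$, all $h\in C_c^\infty(\mathbb R^n)$ are admissible. By Lemma 2.7 the weak-$*$ limit of $w_j$ vanishes on $\omega'$. As $0\le w_j\le1$, it follows that $w_j\to0$ in $L^2(\omega')$.

*Step 3: The limit is constant on $\omega$.* Let

$$\gamma_j=\frac{(v_+w_j,u_j)}{(v_+,u_j)}\in[0,1],\qquad g_j=w_j-\gamma_j,$$

so that $(v_+g_j,u_j)=0$. We may assume $\gamma_j\to\gamma$ and $g_j^2\rightharpoonup m$ weakly-$*$. By Step 2, $m$ is invariant. Using (8), and (4) with $h=v_+$, we obtain

$$Q_j(v_+g_j)\to\int_\Omega m\,(|\nabla v_+|^2-\Lambda v_+^2)=0.$$

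Hence $Q_j(v_+g_j,hg_j)\to0$ for all $h\in C_c^\infty(\Omega)$. By (8) and Lemma 2.7 this means that $m\chi_{\{v>0\}}$ is invariant. Then $m\chi_{\{v<0\}}$ is invariant as well.

Every orbit in $\omega$ meets both of the open sets $\{v>0\}$ and $\{v<0\}$. Invariance for rational $t$ therefore shows that both functions vanish almost everywhere on $\omega$. Thus $g_j\to0$ in $L^2(\omega)$.

*Step 4: Conclusion.* By Lemma 2.6 we have $w_j\to\gamma\chi_\omega$ in $L^2(\Omega)$. From (7) and $\|u_j\|=1$ we get $\gamma>0$ and $u_j\to|\omega|^{-1/2}\chi_\omega$. For $f\in C_c^\infty(\mathbb R^n)$, (8) now gives

$$0\le\lim_{j\to\infty}Q_j(fw_j)=\gamma^2\Big(\int_\omega|\nabla f|^2-\Lambda\int_\omega f^2+\frac\Lambda{|\omega|}\Big(\int_\omega f\Big)^2\Big).$$

By density $\nu(\omega)\ge\Lambda$, and Lemma 2.9 gives equality. $\square$

### 3.2 The criterion

For the converse we use a composite which, outside $\omega$, conducts essentially only along the gradient lines of $v$.

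**Lemma 3.3.** *If $\nu(\omega)=\Lambda$, then $G_0=\Lambda$.*

*Proof.* Fix $\kappa>0$ and let

$$B=I\quad\text{on }\omega,\qquad B=\frac{\nabla v\,\nabla v^T}{|\nabla v|^2+\kappa^2v^2}\quad\text{on }\Omega\setminus\omega.$$

For $\tau\in(0,1)$ the field $A_\tau=(1-\tau)B+\tau I$ belongs to $\mathcal A$, and $A_\tau\ge B$. By (3) and Lemma 2.8, every $f\in H_0^1(\Omega)$ with $\int_\omega f=0$ satisfies $(B\nabla f,\nabla f)\ge(\Lambda-\kappa^2)\|f\|^2$. Hence $\lambda_2(A_\tau)\ge\Lambda-\kappa^2$.

We claim that

$$\inf_{f\in H_0^1(\Omega)\setminus\{0\}}\frac{(B\nabla f,\nabla f)}{\|f\|^2}=0.\tag{9}$$

This implies $\lambda_1(A_\tau)\to0$ as $\tau\to0$. Lemma 2.3 then gives $G_0\ge\Lambda-\kappa^2$, and $\kappa$ is arbitrary.

To prove (9), let $r=\operatorname{dist}(\cdot,\overline\omega)$ and let $M$ be the Lipschitz constant of $\nabla v$. The flow preserves $\overline\omega$, so Gronwall's lemma gives $r\circ\Phi_t\le e^{M|t|}r$. Therefore $|\nabla v\cdot\nabla r|\le Mr$ almost everywhere. For $h_\delta=(1-r/\delta)_+$ this yields

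$$|\nabla v\cdot\nabla h_\delta|\le M\chi_{\{0<r<\delta\}}.$$

Take $\zeta$ from Lemma 2.5. By Lemma 2.6 the compact set $\partial\Omega\cap\operatorname{supp}\zeta$ is disjoint from $\overline\omega$. Hence $f=\zeta h_\delta$ belongs to $H_0^1(\Omega)$ for small $\delta$. On $\overline\Omega\cap\operatorname{supp}\zeta$ we have $|\nabla v|^2+\kappa^2v^2\ge c_0$, where $c_0>0$ does not depend on $\delta$. Consequently,

$$(B\nabla f,\nabla f)\le2\varepsilon^2+\frac{2M^2}{c_0}\,\big|\{0<r<\delta\}\big|,\qquad\|f\|\ge|\omega|^{1/2}-\varepsilon.$$

Letting first $\delta\to0$ and then $\varepsilon\to0$ proves (9). $\square$

**Theorem 3.4.** *Let $\Omega$ be a smooth bounded domain or a box, let $v$ be any eigenfunction to $\Lambda_2$, and let $\omega=\omega(v)$. Then $G_0=\Lambda_2$ if and only if $\nu(\omega)=\Lambda_2$. In this case $\Lambda_2$ is simple, and every sequence with (5) satisfies $|E_j|\to0$ and $u_j\to|\omega|^{-1/2}\chi_\omega$ in $L^2(\Omega)$.*

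*Proof.* In view of Lemmas 3.1–3.3, only the simplicity remains to be shown. Lemma 3.2 applies to every eigenfunction $\tilde v$ to $\Lambda_2$, so all the sets $\omega(\tilde v)$ agree up to null sets.

If $\Lambda_2$ were multiple, we could choose $\tilde v$ with a zero in $\omega'(v)$. By Lemma 2.6 the open set $\omega(\tilde v)\cap\omega'(v)$ would be nonempty, which is a contradiction. $\square$

In particular, $G_0<\Lambda_2$ for balls and cubes.

### 3.3 A lower bound for the deficit

Let $O=\{x\in\Omega\mid\nabla v(x)\ne0\}$. We define the weighted perimeter of $\omega$ by

$$P=\sup\Big\{\int_\omega\operatorname{div}Y\ \Big|\ Y\in C_c^\infty(O;\mathbb R^n),\ |Y|\le|\nabla v|\Big\}\in[0,\infty].$$

If $\omega$ has a smooth boundary within $O$, then $P=\int_{\partial\omega}|\nabla v|\,\mathrm ds$. The following estimate uses the device of Modica and Mortola, cf. [16].

**Theorem 3.5.** *If $G_0=\Lambda_2$, then $P>0$ and*

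$$\liminf_{d\to0}\frac{\Lambda_2-G(d)}{\sqrt d}\ge\frac{2P}{\sqrt{|\omega|}}.$$

*Consequently, for every smooth bounded domain or box there is $c>0$ with $G(d)\le\Lambda_2-c\sqrt d$ for small $d$.*

*Proof.* Let $d_j\to0$, and choose $E_j$ with $\lambda_2^j-\lambda_1^j\ge G(d_j)-d_j$. Then (5) holds. For large $j$, (6) gives

$$\begin{aligned}\Lambda-\lambda_2^j+\lambda_1^j&\ge\int_{E_j}\big((1-d_j)|\nabla\psi_j|^2+d_j|\nabla u_j|^2\big)\\&\ge2\sqrt{d_j(1-d_j)}\int_{E_j}|\nabla\psi_j|\,|\nabla u_j|.\end{aligned}$$

The integral of $|\nabla\psi_j||\nabla u_j|$ over $\Omega\setminus E_j$ is at most $\|\nabla\psi_j\|(\lambda_1^j)^{1/2}$ and tends to zero.

Let $Y$ be admissible in the definition of $P$. As $t_j\to0$, we have $|Y|\le(1+o(1))|\nabla\psi_j|$. Hence

$$\frac1{\sqrt{|\omega|}}\int_\omega\operatorname{div}Y=\lim_{j\to\infty}\,(u_j,\operatorname{div}Y)\le\liminf_{j\to\infty}\int_{E_j}|\nabla\psi_j|\,|\nabla u_j|.$$

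This proves the inequality.

Suppose that $P=0$. Then $\chi_\omega$ is almost everywhere constant on each component of $O$. Let $O_1\subset\overline\omega$ be the union of the components on which it equals one. Since $\overline\omega\cap\partial\Omega\subset S$, we have $\nabla v=0$ on $\partial O_1$.

Thus $f=\chi_{O_1}\partial_iv$ is Lipschitz, belongs to $H_0^1(\Omega)$, and is nonzero for some $i$. Testing $-\Delta\partial_iv=\Lambda\partial_iv$ with $f$ gives $\int|\nabla f|^2=\Lambda\int f^2$. By Lemma 2.9 we get $\nu(\omega)<\Lambda$, which contradicts Theorem 3.4.

The last assertion now follows if $G_0=\Lambda_2$, and it is obvious otherwise. $\square$

### 3.4 Star-shaped inclusions

By Remark 2.1, the next result covers the inclusions of [14], whichever of the two phases is the better conductor.

**Corollary 3.6.** *Let $\Omega$ in addition be convex with $0\in\Omega$. There is $c>0$ such that $\lambda_2(d,E)-\lambda_1(d,E)\le\Lambda_2-c$ whenever $d\in(0,1)$ and $E$ or $\Omega\setminus E$ is star-shaped with respect to the origin.*

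*Proof.* Otherwise there is a sequence of such sets with (5). Each ray from the origin meets $\Omega\setminus E_j$ in an interval $I_j$, and $\int_{\Omega\setminus E_j}|\nabla u_j|^2\le\lambda_1^j\to0$.

Choose a subsequence with $\sum_j(|E_j|+\lambda_1^j)<\infty$ along which $u_j$ converges almost everywhere. On almost every ray we then have $\int_{I_j}|\partial_ru_j|^2r^{n-1}\,\mathrm dr\to0$, and almost every point of the ray in $\Omega$ lies in $I_j$ for large $j$. By Theorem 3.4, $\chi_\omega$ is almost everywhere constant on the part of almost every ray that lies in $\Omega$.

By Lemma 2.5, almost every ray leaves $\Omega$ through $\partial\Omega\setminus S$ and therefore ends with a segment in $\omega'$. This gives the contradiction $|\omega|=0$. $\square$

## 4 Examples in the plane

In this section $n=2$, and points are denoted by $(x,y)$.

### 4.1 Symmetric domains

The following reduction adapts the symmetry argument of Band, Egger and Taylor [6].

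**Lemma 4.1.** *Suppose that $v$ is odd in $x$ and positive in $\Omega\cap\{x>0\}$. Suppose further that $\omega=\{|x|<a,\ |y|<b(|x|)\}$, where $b$ is continuous and strictly decreasing on $[0,a]$ with $b(a)=0$. If $\nu(\omega)<\Lambda$, then there is $f\in H^1(\omega)$, odd in $y$, with $\int_\omega|\nabla f|^2<\Lambda\int_\omega f^2$.*

*Proof.* The boundary of $\omega$ is locally a continuous graph. Hence the restrictions of smooth functions are dense in $H^1(\omega)$, and $H^1(\omega)$ embeds compactly into $L^2(\omega)$, cf. [11], Section V.4. Thus $\nu(\omega)$ is the first positive Neumann eigenvalue. It has an eigenfunction $\psi$ which is even or odd in each variable.

Every $f\in H^1(\omega)$ which is odd in $x$ satisfies $\int_\omega|\nabla f|^2\ge\Lambda\int_\omega f^2$. For smooth $f$ this follows as in Lemma 2.8, using $m=\chi_\omega$ and $h=\chi_{\{x>0\}}f^2/(|v|+s)$, and the general case follows by density. So $\psi$ is even in $x$. If it is odd in $y$, we are done.

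Let $\psi$ be even in both variables. Choose its sign such that it takes positive values arbitrarily close to the origin. For any nodal domain $U$, the function $\psi\chi_U$ lies in $H^1(\omega)$ and has Rayleigh quotient $\nu(\omega)$.

Let $U$ be a component of $\{\psi<0\}$. If $U$ met both axes, it would be symmetric and would contain a closed curve winding around the origin. This curve would enclose a positive nodal domain compactly contained in $\omega$, contrary to Lemma 2.9. Hence $U$ misses an axis. Odd reflection of $\psi\chi_U$ in that axis gives a function with Rayleigh quotient $\nu(\omega)<\Lambda$. It cannot be odd in $x$, so it is odd in $y$. $\square$

### 4.2 Rectangles

After scaling, a rectangle with aspect ratio $\ell>1$ is

$$R_\ell=(-L,L)\times(-\pi/2,\pi/2),\qquad L=\ell\pi/2.$$

Put $\beta=2/\ell$, $p=\beta^{-2}$ and $a=L/2$. Then $\Lambda=1+\beta^2$ is simple, and $v=2|R_\ell|^{-1/2}\sin\beta x\,\cos y$. The orbit through $(0,y_0)$ is the curve $\sin y=\sin y_0\,(\cos\beta x)^p$, $|x|<a$. As in [6] we obtain

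$$\omega=\{|x|<a,\ |y|<b(x)\},\qquad b(x)=\arcsin\big((\cos\beta x)^p\big).\tag{10}$$

We set $b(x)=0$ for $|x|\ge a$. In [6] it is proved by rearrangement that $\nu(\omega)=\Lambda$ for sufficiently large $\ell$. We need every $\ell$, and argue directly.

**Lemma 4.2.** *Let $\ell>1$. Then $\nu(\omega)=\Lambda$ if and only if $\ell\ge2$. If $\ell>2$, then $\int_\omega|\nabla f|^2>\Lambda\int_\omega f^2$ for all nonzero $f\in H^1(\omega)$ which are odd in $y$.*

*Proof.* The function $w=\cos\beta x\,\sin y$ satisfies $-\Delta w=\Lambda w$ and is positive on $\omega^+=\omega\cap\{y>0\}$. For $0<|x|<a$, the outer normal on $y=b(x)$ is a positive multiple of $(\beta^{-1}\tan\beta x,\cot y)$. Hence $\partial_nw$ has the sign of

$$\cot^2y-\tan^2\beta x=(\cos\beta x)^{-2p}-(\cos\beta x)^{-2},$$

which is the sign of $\ell-2$. By Green's formula, $\int_\omega(|\nabla w|^2-\Lambda w^2)$ has this sign too. As $\int_\omega w=0$, we get $\nu(\omega)<\Lambda$ for $\ell<2$.

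Let $\ell\ge2$, and let $f$ be smooth and odd in $y$. Green's formula with the test function $f^2/(w+s)$, $s>0$, gives

$$\int_{\omega^+}\Big(|\nabla f|^2-\frac{\Lambda wf^2}{w+s}\Big)\ge\int_{\omega^+}\Big|\nabla f-\frac{f\,\nabla w}{w+s}\Big|^2.$$

By density this holds for all $f\in H^1(\omega)$ which are odd in $y$. Letting $s\to0$ and using Fatou's lemma, we obtain $\int_\omega|\nabla f|^2\ge\Lambda\int_\omega f^2$. Equality is possible only for multiples of $w$, and for $\ell>2$ only for $f=0$. Lemma 4.1 completes the proof. $\square$

**Theorem 4.3.** *Let $\Omega$ be a rectangle with aspect ratio $\ell\ge1$. Then $G_0=\Lambda_2$ if and only if $\ell\ge2$. In this case*

$$\frac{16}{\sqrt{|\Omega|\,|\omega|}}\le\liminf_{d\to0}\frac{\Lambda_2-G(d)}{\sqrt d}\le\limsup_{d\to0}\frac{\Lambda_2-G(d)}{\sqrt d}<\infty.$$

*Proof.* For $\ell=1$ the eigenvalue $\Lambda_2$ is double. The first assertion therefore follows from Theorem 3.4 and Lemma 4.2.

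Let $\Omega=R_\ell$ with $\ell\ge2$. The boundary of $\omega$ consists of four gradient lines, on each of which $|v|$ runs from $0$ to $2|\Omega|^{-1/2}$. So $P=8|\Omega|^{-1/2}$, and Theorem 3.5 gives the lower bound.

For the upper bound we cut the rectangle along $|y|=b(x)$, move the outer pieces apart, and fill the opening with the poor conductor. Let $\delta=\sqrt{d/(2\Lambda)}$ and

$$\tilde R=(-L,L)\times(-\pi/2-\delta,\pi/2+\delta),$$

$$\tilde E=\tilde R\cap\{b(x)<|y|<b(x)+\delta\},\qquad D=\tilde R\cap\{|y|>b(x)+\delta\}.$$

Let $\tilde\lambda_i$ be the eigenvalues of (2) on $\tilde R$ with the inclusion $\tilde E$.

Let $f\in H_0^1(\tilde R)$. Up to a null set, $\omega'=R_\ell\cap\{|y|>b(x)\}$. Lemma 2.8, applied to the two functions $f(x,\pm(|y|+\delta))$, therefore gives $\int_D|\nabla f|^2\ge\Lambda\int_Df^2$. Integrating along vertical lines, starting from the boundary of $\tilde R$, we find

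$$\int_{\tilde E}f^2\le\pi\delta\int_D|\partial_yf|^2+2\delta^2\int_{\tilde E}|\partial_yf|^2.$$

If $\int_\omega f=0$, these estimates, Lemma 4.2 and $2\delta^2=d/\Lambda$ yield

$$\int_{\tilde R}f^2\le\Big(\frac1\Lambda+\pi\delta\Big)\int_{\tilde R}\mu_{\tilde E}|\nabla f|^2.$$

Hence $\tilde\lambda_2\ge\Lambda-\pi\Lambda^2\delta$.

To estimate $\tilde\lambda_1$, put $s=\cos^2\beta x$. Since $p\ge1$, we have

$$b'(x)^2=\frac{p\,s^{p-1}(1-s)}{1-s^p}\le1\qquad\text{for }0<|x|<a.$$

The function

$$f=\min\Big\{1,\,2-\frac{2|x|}L\Big\}\cdot\min\Big\{1,\Big(1-\frac{|y|-b(x)}\delta\Big)_+\Big\}$$

belongs to $H_0^1(\tilde R)$, equals one on $\omega$, and satisfies $|\nabla f|^2\le2\delta^{-2}\chi_{\tilde E}$. As $|\tilde E|=4L\delta$, we get $\tilde\lambda_1\le16L\Lambda\delta/|\omega|$.

Finally, let $t=\pi/(\pi+2\delta)$. The map $(x,y)\mapsto(x,ty)$ takes $\tilde R$ onto $R_\ell$ and multiplies each Rayleigh quotient by a factor between $1$ and $t^{-2}\le4$. The image of $\tilde E$ is thus an inclusion with gap at least

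$$\tilde\lambda_2-4\tilde\lambda_1\ge\Lambda-\Big(\pi\Lambda^2+\frac{64L\Lambda}{|\omega|}\Big)\sqrt{\frac d{2\Lambda}}.\qquad\square$$

### 4.3 Smooth domains

We next show that the equality $G_0=\Lambda_2$ does not require separation of variables.

**Theorem 4.4.** *Let $\ell>2$. Let $\Omega_k$ be smooth domains, symmetric with respect to both axes, with $R_\ell\cap\{|x|<L-1/k\}\subset\Omega_k\subset R_\ell$. Then $\Omega_k$ satisfies $G_0=\Lambda_2$ for all sufficiently large $k$.*

*Proof.* The symbols $v$, $\Lambda$, $\omega$ and $b$ refer to $R_\ell$, and $k$ is large throughout.

*Step 1: The eigenfunctions.* By domain monotonicity, the eigenvalues of $\Omega_k$ converge to those of $R_\ell$. So $\Lambda_2(\Omega_k)$ is simple, and its normalized eigenfunction $v_k$, with a suitable sign, converges to $v$ in $L^2$ and has the parities of $v$. By Courant's theorem, $v_k>0$ for $x>0$.

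After odd reflection in $y=\pm\pi/2$, elliptic estimates give $v_k\to v$ in $C^\infty_{\mathrm{loc}}(\{|x|<L\})$. Let $C=2|R_\ell|^{-1/2}$. Since $\partial_xv_k$ vanishes on $y=\pm\pi/2$ and $\partial_yv_k$ vanishes on the axes, we obtain

$$\frac{\partial_xv_k}{\cos y}\to C\beta\cos\beta x,\qquad\frac{\partial_yv_k}{\sin\beta x\,\sin y}\to-C,\tag{11}$$

uniformly on $[0,3a/2]\times[-\pi/2,\pi/2]$.

*Step 2: The sets $\omega_k=\omega(v_k)$.* The Hessian of $v$ at its maximum $(a,0)$ is $-C\operatorname{diag}(\beta^2,1)$. Hence $v_k$ has a critical point $(a_k,0)$ with $a_k\to a$. On the triangle $T_k=\{|y|\le a_k-x\le2r\}$ we have

$$\big|\nabla v_k-C\big(\beta^2(a_k-x),-y\big)\big|\le\varepsilon\,(a_k-x),$$

where $\varepsilon$ is arbitrarily small if $r$ is small and $k$ is large. As $\beta<1$, the field $\nabla v_k$ points into $T_k$ along the slanted sides. Moreover, $\partial_xv_k>0$ on $T_k\setminus\{(a_k,0)\}$. Every orbit in $T_k$ therefore runs into $(a_k,0)$ as a graph over $x$ with bounded slope. Since $p>1$, we may also assume $b(a-r)<r/2$.

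By (11), the orbit through $(0,y_0)$, $|y_0|<\pi/2$, is a graph over $[0,a-r]$. Along it, $z=\sin y$ satisfies

$$\frac{\mathrm dz}{\mathrm dx}=\frac{\partial_yv_k}{\partial_xv_k/\cos y}.\tag{12}$$

On $[0,a-r]$ the right-hand side converges uniformly to $-z\beta^{-1}\tan\beta x$. By Gronwall's lemma, $z\to\sin y_0\,(\cos\beta x)^p$ uniformly in $x$ and $y_0$. Hence all these orbits enter $T_k$ and are graphs over $[0,a_k)$.

Let $b_k$ be the supremum of these graphs, extended evenly and by zero. The graphs depend continuously and strictly monotonically on $y_0$, so $\omega_k=\{|y|<b_k(x)\}$. Along them, the right-hand side of (12) is bounded independently of $y_0$. For $z>0$ it is at most $-c\,z\sin\beta x$ with some $c>0$, by (11). Thus $b_k$ is continuous, and strictly decreasing on $[0,a_k]$. As $r$ may be taken arbitrarily small, $b_k\to b$ uniformly.

*Step 3: The Poincaré constant.* Suppose that $\nu(\omega_k)<\Lambda_2(\Omega_k)$ along a subsequence. Lemma 4.1 gives $f_k\in H^1(\omega_k)$, odd in $y$, with

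$$\int_{\omega_k}f_k^2=1,\qquad\int_{\omega_k}|\nabla f_k|^2\le\Lambda+o(1).$$

A subsequence converges in $L^2_{\mathrm{loc}}(\omega)$ to some $f\in H^1(\omega)$, odd in $y$, with $\int_\omega|\nabla f|^2\le\Lambda$.

Since $f_k(x,0)=0$, we have $f_k(x,y)^2\le\frac\pi2\int|\partial_yf_k(x,\cdot)|^2$. Let $K_\varepsilon=\{|y|\le b(x)-\varepsilon\}$, a compact subset of $\omega$. For large $k$, each vertical line meets $\omega_k\setminus K_\varepsilon$ in a set of length at most $4\varepsilon$. The integral of $f_k^2$ over $\omega_k\setminus K_\varepsilon$ is therefore $O(\varepsilon)$.

It follows that $\int_\omega f^2=1$, which contradicts Lemma 4.2. So $\nu(\omega_k)=\Lambda_2(\Omega_k)$ for large $k$, and Theorem 3.4 applies. $\square$

### 4.4 The square

We finally return to the domain of [14]. Without an inclusion its gap is $3\pi^2/16$.

**Corollary 4.5.** *For $\Omega=(-2,2)^2$ we have*

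$$\frac{4\pi^2}{16}\le G_0<\frac{5\pi^2}{16}=\Lambda_2.$$

*Proof.* The strict inequality follows from Theorem 4.3. For the other one, let $\delta=\sqrt{2d}/\pi$ and $E=\{1<\max\{|x|,|y|\}<1+\delta\}$. A function which equals one on $K=(-1,1)^2$ and falls linearly to zero across $E$ shows that $\lambda_1(d,E)=O(\sqrt d)$.

Up to a null set, $\Omega\setminus K$ is a disjoint union of unit segments ending on $\partial\Omega$: horizontal ones where $|x|>1$, and vertical ones where $|x|<1$. Parametrize each by $(0,1)$, with the endpoint $1$ on $\partial\Omega$. Then $\mu_E=1$ on $(\delta,1)$, and $f(1)=0$ implies

$$\int_0^1f^2\le\Big(\frac4{\pi^2}+2\delta\Big)\int_\delta^1|f'|^2+2\delta^2\int_0^\delta|f'|^2\le\Big(\frac4{\pi^2}+2\delta\Big)\int_0^1\mu_E|f'|^2.$$

The first positive Neumann eigenvalue of $K$ is $\pi^2/4$. Restricting to functions with $\int_Kf=0$, we obtain $\lambda_2(d,E)\ge(4/\pi^2+2\delta)^{-1}$. Now let $d\to0$. $\square$

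## References

[1] V. Adolfsson and L. Escauriaza, *$C^{1,\alpha}$ domains and unique continuation at the boundary*, Comm. Pure Appl. Math., 50 (1997), pp. 935–969.

[2] G. Allaire, *Shape optimization by the homogenization method*, vol. 146 of Applied Mathematical Sciences, Springer, New York, 2002.

[3] V. Amato, N. Gavitone, and F. de Giovanni, *On the effectless cut method for Laplacian eigenvalues in any dimensions*, arXiv:2604.00976.

[4] M. S. Ashbaugh, E. M. Harrell II, and R. Svirsky, *On minimal and maximal eigenvalue gaps and their causes*, Pacific J. Math., 147 (1991), pp. 1–24.

[5] R. Band, G. Cox, and S. K. Egger, *Defining the spectral position of a Neumann domain*, arXiv:2009.14564.

[6] R. Band, S. K. Egger, and A. Taylor, *The spectral position of Neumann domains on the torus*, arXiv:1707.03488.

[7] R. Band and D. Fajman, *Topological properties of Neumann domains*, Ann. Henri Poincaré, 17 (2016), pp. 2379–2407.

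[8] L. A. Caffarelli and A. Friedman, *Partial regularity of the zero-set of solutions of linear and superlinear elliptic equations*, J. Differential Equations, 60 (1985), pp. 420–433.

[9] J. Casado-Díaz, *A characterization result for the existence of a two-phase material minimizing the first eigenvalue*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 34 (2017), pp. 1215–1226.

[10] S. Cox and R. Lipton, *Extremal eigenvalue problems for two-phase conductors*, Arch. Rational Mech. Anal., 136 (1996), pp. 101–117.

[11] D. E. Edmunds and W. D. Evans, *Spectral theory and differential operators*, Oxford University Press, New York, 1987.

[12] A. Henrot, *Extremum problems for eigenvalues of elliptic operators*, Birkhäuser, Basel, 2006.

[13] C.-Y. Kao and B. Osting, *Extremal spectral gaps for periodic Schrödinger operators*, arXiv:1805.04210.

[14] B. Kiniger and W. Ring, *Eigenvalue optimization for the transmission problem*, preprint, 2015.

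[15] R. B. McDonald and S. A. Fulling, *Neumann nodal domains*, Philos. Trans. Roy. Soc. A, 372 (2014), 20120505.

[16] L. Modica, *The gradient theory of phase transitions and the minimal interface criterion*, Arch. Rational Mech. Anal., 98 (1987), pp. 123–142.

[17] H. F. Weinberger, *An isoperimetric inequality for the $N$-dimensional free membrane problem*, J. Rational Mech. Anal., 5 (1956), pp. 633–636.

[18] ——, *An effectless cutting of a vibrating membrane*, Pacific J. Math., 13 (1963), pp. 1239–1240.

[19] S. Zelditch, *Eigenfunctions and nodal sets*, Surv. Differ. Geom., 18 (2013), pp. 237–308.
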